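\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\trans}{{\mathrm{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\bv}{\overline{v}}
\newcommand{\emp}{\widehat{m}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inprob}{\stackrel{\P}{\to}}
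\renewcommand{\phi}{\varphi}

\title{Least Squares Monte Carlo for Dynamic Monetary Utility Functions: Joint Convergence and Rates without Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Engsner proved that Least Squares Monte Carlo (LSM) is consistent for dynamic monetary utility functions when the one-step valuation is exact and the sample size is sent to infinity before the number $N$ of basis functions. We study the joint limit, with inner simulation included. For the original algorithm we give a necessary and sufficient condition for joint consistency, and show that no growth rate of the sample size guarantees it. We then choose the regression points from a thinned simulation tree. With $(1+\eps)N$ points per date, untruncated weighted least squares becomes jointly consistent for every Markov chain and every square-integrable basis that approximates the value functions. For cost-of-capital valuation with a spectral risk measure, the statistical error is of the minimax order $\sqrt{N/B}$, where $B$ is the number of simulated transitions per date. With Value-at-Risk, consistency holds at all but countably many levels without any continuity assumption. Under a local condition on the quantiles, we determine the exact worst-case exponent with which ordinary LSM propagates errors, and show that a change of weights brings this exponent arbitrarily close to one.
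\end{abstract}

{\bf keywords:} Monte Carlo algorithms, weighted least squares, multi-period valuation, Value-at-Risk, convergence rates

\section{Introduction}

A time-consistent dynamic monetary utility function values a cash flow one period at a time (see \cite{CDK06} and \cite{CK11}). The example we have in mind is the multi-period cost-of-capital valuation of insurance liabilities (\cite{Moehr11}, \cite{ELL17}). If the payments $L_t$ are functions of a Markov chain $(S_t)_{t=0}^T$, the values solve
\begin{align}
V_t=\phi_t(L_{t+1}+V_{t+1}),\quad V_T=0, \label{eq:rec}
\end{align}
with law-invariant and typically nonlinear mappings $\phi_t$. The Least Squares Monte Carlo (LSM) method of \cite{LS01} and \cite{TvR01} replaces $V_t$ by a regression on $N$ basis functions, fitted at $M$ simulated states. At each of these states, $\phi_t$ is estimated from $n$ inner simulations.

Engsner \cite{E21} analysed this method for $n=\infty$. His main theorem says that, for fixed $N$ and $L^2$-continuous $\phi_t$, the estimator converges as $M\to\infty$ to an idealized version, which in turn converges to $V_t$ as $N\to\infty$. Value-at-Risk is covered under a continuity assumption on conditional quantiles. He names three obstacles to a joint rate. The known proofs truncate the regression estimate, the constants accumulated over the periods are very large, and Value-at-Risk is not Lipschitz continuous.

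We address all three. The difficulty with untruncated regression is that the function fitted at time $t+1$ is evaluated, at time $t$, at states the fit has never seen. We show that this can make the algorithm of \cite{E21} diverge however fast $M$ grows with $N$. Our remedy is to simulate forwards, and to select the regression points at time $t+1$ from among the very states at which the fit will later be evaluated. A selection rule from spectral sparsification needs only slightly more than $N$ points for this, so the tree does not grow with $t$. The backward recursion is then stable for every realization of the simulation, without any bound on the basis functions.

Section \ref{sec:setup} defines the two sampling designs. Section \ref{sec:results} states the results, first for general mappings and then for Value-at-Risk. Section \ref{sec:impl} gives the selection rule and its cost, Section \ref{sec:concl} concludes, and Section \ref{sec:proofs} contains the proofs.

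\section{Mathematical setup}\label{sec:setup}

Let $T\geq2$ and let $(S_t)_{t=0}^T$ be a Markov chain in $\R^d$ with $S_0=x_0$ constant. Denote its natural filtration by $(\calF_t)$, the law of $S_t$ by $\pi_t$, and the transition kernel from $t$ to $t+1$ by $Q_t$. The cash flow is $L_t=g_t(S_t)$ with $g_t\in L^2(\pi_t)$.

Let $\calP_2$ be the set of laws on $\R$ with a finite second moment. For $m\in\calP_2$ put $q_m(u):=\inf\{y:m((-\infty,y])\geq u\}$. The Wasserstein distance is $W_p(m,m')=\|q_m-q_{m'}\|_{L^p(0,1)}$. It is at most $\E[|Y-Y'|^p]^{1/p}$ whenever $Y\sim m$ and $Y'\sim m'$. We consider law-invariant mappings
\begin{align}
\phi_t(Y)=\psi_t\big(S_t,\P(Y\in\cdot\mid\calF_t)\big),\qquad |\psi_t(x,m)|\leq c_t(x)+C_0\|q_m\|_{L^2}, \label{eq:growth}
\end{align}
where $\psi_t:\R^d\times\calP_2\to\R$ is Borel, $c_t\in L^2(\pi_t)$ and $C_0<\infty$. The bound ensures that $\phi_t$ maps $L^2$ to $L^2$. The sequence $(\phi_t)$ is a dynamic monetary utility function if each $\phi_t$ is monotone, cash additive and zero at zero. The general upper bounds below do not use these three properties.

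For $f\in L^2(\pi_{t+1})$, let $m_t^f(x)$ be the law of $g_{t+1}+f$ under $Q_t(x,\cdot)$, and put $\Psi_tf(x):=\psi_t(x,m_t^f(x))$. The solution of \eqref{eq:rec} is $V_t=v_t(S_t)$, where
\begin{align*}
v_t=\Psi_tv_{t+1},\quad v_T=0.
\end{align*}
We write $m_t(x)$ for $m_t^{v_{t+1}}(x)$.

\begin{definition}
We call $\psi_t$ regular at $f$ if, for $\pi_t$-almost every $x$, the function $\psi_t(x,\cdot)$ is $W_2$-continuous at the single point $m_t^f(x)$.
\end{definition}

The cost-of-capital mapping with rate $\eta\geq0$ and capital requirement $\rho$ is
\begin{align}
\psi(m):=\Gamma_m(\rho(m)),\quad \Gamma_m(c):=c-\gamma\int(c-y)_+\,m(\mathrm{d}y),\quad\gamma:=\frac{1}{1+\eta}. \label{eq:coc}
\end{align}
A spectral requirement is $\rho(m)=\int_0^1q_m(u)J(u)\dd u$, where $J$ is a bounded nondecreasing probability density. Expected shortfall at level $\alpha$ has $J=\I_{(\alpha,1)}/(1-\alpha)$. Value-at-Risk at level $\alpha$ is $\rho(m)=q_m(\alpha)$. In all these cases the bound in \eqref{eq:growth} holds.

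\subsection{The approximation framework}

For $1\leq t<T$, let $\calB_t$ be the span of at most $N$ Borel functions which include the constant $1$ and are linearly independent in $L^2(\pi_t)$. Let $\calB_0$ consist of the constants. A design supplies nodes $X_t^i$ and regression weights $\omega_t^i>0$. Each node receives $n$ independent successors $X_{t+1}^{ij}\sim Q_t(X_t^i,\cdot)$. Starting from $\hv_T:=0$, the LSM algorithm computes
\begin{align}
z_t^i:=\psi_t\Big(X_t^i,\frac1n\sum_{j=1}^n\delta_{(g_{t+1}+\hv_{t+1})(X_{t+1}^{ij})}\Big),\qquad\hv_t:=\Pi_tz_t. \label{eq:lsm}
\end{align}
Here $\Pi_tz$ minimizes $\sum_i\omega_t^i(f(X_t^i)-z^i)^2$ over $f\in\calB_t$. Ties are resolved by the smallest Euclidean norm of the coefficients, so that $\Pi_t$ is linear. For a function $f$, we write $\Pi_tf$ for the fit to the values $f(X_t^i)$. The estimate of $V_0$ is $\widehat V_0:=\hv_0(x_0)$.

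In the \emph{independent design}, $X_t^1,\dots,X_t^M$ are iid with law $\pi_t$, all weights equal one, and different steps of the recursion use independent simulations. By linearity of $\Pi_t$, this is Algorithm 1 of \cite{E21} when $\psi_t$ is \eqref{eq:coc} with Value-at-Risk. We also allow $n=\infty$, meaning $z_t^i=\Psi_t\hv_{t+1}(X_t^i)$. That is the case treated in the theorems of \cite{E21}.

The second design has a parameter $p\in[2,\infty)$ and requires $\calB_t\subset L^p(\pi_t)$. For $M>N$ put
\begin{align*}
\Lambda_2:=\big(1-\sqrt{N/M}\big)^{-1},\qquad\Lambda_p:=\sqrt2\,N^{1/2-1/p}\Lambda_2\quad(p>2).
\end{align*}

\begin{lemma}\label{lem:thin}
Let $\nu$ be a finite nonzero measure on $\R^d$. Let $\calB$ be a space of Borel functions in $L^p(\nu)$ that contains $1$ and has dimension at most $N<M$. Algorithm \ref{alg:thin} returns random points $X^i$, masses $w^i>0$ and weights $\omega^i>0$, $i=1,\dots,M$, such that $\mu:=\sum_iw^i\delta_{X^i}$ satisfies $\E\mu\leq\nu$. Almost surely, the associated least squares operator $\Pi$ satisfies
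\begin{align}
\|\Pi z-f\|_{L^p(\nu)}\leq\Lambda_p\Big(\sum_iw^i|z^i-f(X^i)|^p\Big)^{1/p}\quad\text{for all }z\in\R^M,\ f\in\calB. \label{eq:stab}
\end{align}
\end{lemma}

For $p=2$ the lemma is essentially due to Dolbeault and Chkifa \cite{DC24}, who build on \cite{BSS12} and \cite{LeeSun18}; see also \cite{CP19}. The case $p>2$ adds the change of density of Lewis \cite{Lewis78}. We include a proof because we need this particular form.

The states at which values are wanted are described by measures $\lambda_1,\dots,\lambda_{T-1}$ with $\E\lambda_t\leq\pi_t$. They may be random, but they are fixed before the simulation starts.

\begin{definition}
The tree design starts from the single node $X_0^1=x_0$, with $w_0^1=\omega_0^1=1$ and $\lambda_0=\nu_0=\delta_{x_0}$. For $t=1,\dots,T-1$, it forms the pool
\begin{align}
\nu_t:=\lambda_t+\sum_i\frac{w_{t-1}^i}{n}\sum_{j=1}^n\delta_{X_t^{ij}} \label{eq:pool}
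\end{align}
from the successors of the previous nodes, and obtains $(X_t^i,w_t^i,\omega_t^i)_{i=1}^M$ by applying Lemma \ref{lem:thin} to $\nu_t$ and $\calB_t$.
\end{definition}

The tree uses at most $B:=Mn$ transitions per date. Its error and the approximation error are
\begin{align*}
\calE_{t,p}:=\Big(\E\int|\hv_t-v_t|^p\dd\lambda_t\Big)^{1/p},\qquad a_{t,p}:=\min_{f\in\calB_t}\|v_t-f\|_{L^p(\pi_t)}.
\end{align*}
In particular, $\calE_{0,p}=\E[|\widehat V_0-V_0|^p]^{1/p}$.

\begin{remark}
If only $V_0$ is wanted, take $\lambda_t=0$ for $t\geq1$. To value a set of scenarios of the chain at all dates, let $\lambda_t$ be their empirical law at time $t$. Both choices need nothing but a simulator, and nothing is claimed about $\hv_t$ outside the pool. The choice $\lambda_t=\pi_t$ gives the norm used in \cite{E21} at every date. It requires that we can integrate with respect to $\pi_t$ and sample from given densities relative to $\pi_t$.
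\end{remark}

\section{Consistency results}\label{sec:results}

The results of \cite{E21} are modelled on the iterated limits of \cite{CLP02}. For optimal stopping, joint rates are proved in \cite{Egloff05}, \cite{Zanger13} and \cite{Zanger20} with the help of truncation or boundedness conditions, and \cite{GY04} shows that polynomial bases can require exponentially many paths. The regression analysis in \cite{BS21} truncates singular values, and uses bounded basis functions and bounds on the eigenvalues of their Gram matrix.

For risk measures, the closest bounds we know of are those of \cite{YHX18}, on discounted control problems. They assume coherence, bounded costs, a bounded function class and a concentrability condition, and they involve the inherent Bellman error of the whole class. The regret bounds of \cite{RZ26} use clipping and an exactly linear structure of the risk operator. We do not treat control, but we need none of these conditions. The only approximation error in our bounds is that of the true value functions.

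\subsection{General convergence results}

In the limit theorems the model is fixed, while $\calB_t$, $N$, $M$ and $n$ depend on an index $k\to\infty$, which we suppress. We begin with the unmodified algorithm.

\begin{theorem}\label{thm:iid}
Consider the independent design with $n\to\infty$ or $n=\infty$. Suppose that for each $t<T$ and each $f\in L^2(\pi_t)$ there is a nonrandom $P_tf\in L^2(\pi_t)$ with
\begin{align}
\|\Pi_tf-P_tf\|_{L^2(\pi_t)}\inprob0. \label{eq:onestep}
\end{align}
Put $\bv_T:=0$ and $\bv_t:=P_t\Psi_t\bv_{t+1}$. If each $\psi_t$ is regular at $\bv_{t+1}$, then
\begin{align*}
\|\hv_t-\bv_t\|_{L^2(\pi_t)}\inprob0,\quad t=0,\dots,T-1.
\end{align*}
For $n=\infty$, regularity and the bound in \eqref{eq:growth} may be replaced by continuity of $\Psi_t:L^2(\pi_{t+1})\to L^2(\pi_t)$ at $\bv_{t+1}$.

Moreover, $\|\hv_t-v_t\|_{L^2(\pi_t)}\inprob0$ holds for all $t$, all cash flows and all mappings \eqref{eq:growth} that are $W_2$-continuous in $m$ if and only if \eqref{eq:onestep} holds with every $P_t$ equal to the identity.
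\end{theorem}

For fixed spaces and $M\to\infty$, the law of large numbers gives \eqref{eq:onestep} with $P_t$ the orthogonal projection on $\calB_t$. With $n=\infty$ this recovers Theorems 1 and 3 of \cite{E21}. For growing spaces, the theorem reduces the nonlinear multi-period problem to a single noiseless regression, and it asks for no relation between $n$ and $(N,M)$. The remaining condition, however, cannot be secured by a growth rate for $M$.

\begin{proposition}\label{prop:fail}
Let $T=2$, let $S_2=S_1$ be uniform on $(0,1)$, let $L_1=0$ and $L_2=e^{S_2}$, and let $\phi_t$ be the conditional expectation. For every sequence $M_N\geq N$ there are bounded analytic functions $\Phi_1,\Phi_2,\dots$ with dense span in $L^2(0,1)$ such that the independent design with $\calB_1=\mathrm{span}\{\Phi_1,\dots,\Phi_N\}$, $M=M_N$ and $n=\infty$ gives $\widehat V_0\inprob+\infty$ as $N\to\infty$.
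\end{proposition}

The tree design needs no such condition. The next two theorems are our main general results.

\begin{theorem}\label{thm:tree}
Consider the tree design with $p=2$. Suppose that each $\psi_t$ is regular at $v_{t+1}$, and that
\begin{align*}
\max_ta_{t,2}\to0,\qquad n\to\infty,\qquad\liminf M/N>1.
\end{align*}
Then $\calE_{t,2}\to0$ for every $t$. In particular, $\E[|\widehat V_0-V_0|^2]\to0$.
\end{theorem}

Let $\emp_{t,n}(x)$ be the empirical law of $n$ independent draws from $m_t(x)$, and put
\begin{align*}
b_t^2:=\int\E\big[|\psi_t(x,\emp_{t,n}(x))-v_t(x)|^2\big]\,\pi_t(\mathrm{d}x),\qquad\sigma_t^2:=\E[\Var(L_{t+1}+V_{t+1}\mid S_t)].
\end{align*}

\begin{theorem}\label{thm:rate}
Suppose that $|\psi_t(x,m)-\psi_t(x,m')|\leq KW_2(m,m')$ for all $t,x,m,m'$. For all $M>N$ and $n\geq1$, the tree design with $p=2$ satisfies
\begin{align}
\calE_{t,2}\leq\sqrt T\sum_{s=t}^{T-1}(\Lambda_2K)^{s-t}\big((1+\Lambda_2)a_{s,2}+\Lambda_2b_s\big). \label{eq:rate}
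\end{align}
For the mapping \eqref{eq:coc} with a spectral requirement, the hypothesis holds with $K=1+\|J\|_{L^2}$, and $b_s\leq4(1+2\|J\|_\infty)\sigma_s/\sqrt n$. For expected shortfall at level $\alpha$ one may take
\begin{align}
K^2=1+\frac{\alpha(1-\gamma)^2}{1-\alpha}+\frac{\gamma^2(1-\alpha)}{4}. \label{eq:K}
\end{align}
\end{theorem}

With $M=2N$, spectral cost-of-capital valuation therefore satisfies
\begin{align}
\calE_{t,2}\leq C(T,J)\max_{s\geq t}\Big(a_{s,2}+\sigma_s\sqrt{N/B}\Big). \label{eq:minimax}
\end{align}
The constant depends on neither the chain, the dimension nor the basis, and only second moments are used. The second term has the best possible order, even when there is no approximation error.

\begin{proposition}\label{prop:lower}
Let $\psi$ be any of the cost-of-capital mappings above. Let $T=2$, let $S_1$ be uniform on $\{1,\dots,N\}$, let $L_1=0$, and given $S_1$ let $L_2=S_2$ be normal with mean $\vartheta_{S_1}$ and variance $1$, where $\vartheta\in\R^N$ is unknown. Let $\lambda_1$ be $\pi_1$ or the empirical law of at least $N$ independent draws from $\pi_1$. Every estimator of $v_1$ that uses at most $B$ transitions, from states chosen adaptively and with knowledge of $\lambda_1$, has
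\begin{align*}
\sup_\vartheta\calE_{1,2}^2\geq\frac{N}{2(N+B)}.
\end{align*}
Here $\sigma_1=1$, and $a_{1,2}=0$ when $\calB_1$ consists of all functions on $\{1,\dots,N\}$.
\end{proposition}

\begin{remark}
The choice $M=NT^2$ gives $\Lambda_2^T\leq4$, so that exponential growth of \eqref{eq:rate} in $T$ comes from $K$ alone. For expected shortfall with $\alpha=0.99$ and $\eta=0.06$, formula \eqref{eq:K} gives $K<1.15$, whereas Lemmas 4 and 5 of \cite{E21} give $200$. For the horizon $T=6$ used there, the factor $K^{T-1}$ is about $2$ instead of $3.2\cdot10^{11}$.
\end{remark}

\subsection{Convergence results using Value-at-Risk}

In this subsection every $\psi_t$ is the mapping \eqref{eq:coc} with $\rho(m)=q_m(\alpha)$. We denote it by $\psi_\alpha$, and the value functions by $v_t^\alpha$ when the level matters. Our theorems ask for continuity only at the limit, and this turns out to be almost automatic.

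\begin{theorem}\label{thm:generic}
The mapping $\psi_\alpha$ is regular at $f$ whenever the quantile function of $m_t^f(x)$ is continuous at $\alpha$ for $\pi_t$-almost every $x$. For every chain, square-integrable cash flow and $\eta\geq0$, there is an at most countable set of levels outside which $\psi_\alpha$ is regular at $v_{t+1}^\alpha$ for all $t$. Outside this set, Theorem \ref{thm:tree}, and Theorem \ref{thm:iid} with $P_t$ the identity, hold with no regularity assumption.
\end{theorem}

Exceptional levels do occur. If the only payment is $L_1\in\{0,1\}$ with $\P(L_1=0)=\alpha$, then the empirical quantile takes each of the values $0$ and $1$ with probability tending to $1/2$.

For rates we assume that $g_t\in L^p(\pi_t)$, and that there are $0<r<\min(\alpha,1-\alpha)$ and $H_t\in L^p(\pi_t)$ such that, for $\pi_t$-almost every $x$,
\begin{align}
|q_{m_t(x)}(u)-q_{m_t(x)}(\alpha)|\leq H_t(x)|u-\alpha|\quad\text{for }|u-\alpha|\leq r. \label{eq:Q}
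\end{align}
This concerns only the true conditional law of $L_{t+1}+V_{t+1}$. It holds if that law has a density of at least $1/H_t(x)$ between its $(\alpha-r)$- and $(\alpha+r)$-quantiles.

\begin{theorem}\label{thm:var}
Let $p\geq2$ and $\theta:=p/(p+1)$. Assume \eqref{eq:Q} and $\bar a:=n^{-1/2}+\max_sa_{s,p}\leq1$. The tree design with parameter $p$ satisfies
\begin{align*}
\calE_{t,p}\leq C\Lambda_p^{T-t}\,\bar a^{\,\theta^{T-1-t}},\quad t=0,\dots,T-1,
\end{align*}
where $C$ depends only on $T,p,\alpha,r$ and upper bounds for the $L^p$ norms of the $g_s$ and $H_s$.
\end{theorem}

\begin{corollary}\label{cor:var}
Suppose that, for every finite $p$, condition \eqref{eq:Q} holds with $g_t,H_t\in L^p(\pi_t)$, and $\max_sa_{s,p}$ decays faster than any power of $N$. Then, for every $\beta>2$, the tree design computes $V_0$ with root mean squared error $\eps$ from $O(\eps^{-\beta})$ simulated transitions.
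\end{corollary}

For $p=2$ the exponent at time zero is only $(2/3)^{T-1}$. This is the true worst-case behaviour of ordinary least squares, even with unlimited simulation.

\begin{proposition}\label{prop:cascade}
Let $P_t$ be the orthogonal projection on $\calB_t$, and let $\bv_t$ be the idealized LSM estimate from Theorem \ref{thm:iid}. If \eqref{eq:Q} holds with $p=2$ and $\max_sa_{s,2}\leq a\leq1$, then
\begin{align*}
|\bv_0(x_0)-V_0|\leq Ca^{(2/3)^{T-1}},
\end{align*}
with $C$ as in Theorem \ref{thm:var}. Conversely, fix $T$, $\alpha$ and $\eta$. There is $c>0$ such that, for all small $a>0$, some model with $N=2$, $|g_t|\leq2$, $H_t=1$ and $r=\min(\alpha,1-\alpha)/2$ has $\max_sa_{s,p}\leq a$ for every $p$, and yet
\begin{align*}
\bv_0(x_0)-V_0\geq c\,a^{(2/3)^{T-1}}.
\end{align*}
\end{proposition}

For $T=6$ this exponent is about $0.13$. In the same models and with the same bases, Theorem \ref{thm:var} gives an exponent as close to $1$ as we wish, by taking $p$ large.

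\section{Implementing the tree design}\label{sec:impl}

The forward pass is a random tree in the sense of \cite{BG97}, thinned at each date. Reducing a tree while controlling a finite-dimensional space of functions is also the idea behind the recombination method of \cite{LL12}, and regression points are drawn from a finite pool in \cite{AC20}. The point of the present construction is that \eqref{eq:stab} holds for all responses at once. The responses at time $t$ may therefore depend in any way on the nodes and on the later part of the tree, as they do in \eqref{eq:lsm}.

The thinning uses the following theorem of Lewis \cite{Lewis78}. Every finite-dimensional subspace of $L^p(\nu)$ has a basis $\be=(e_1,\dots,e_{N'})^\trans$ such that
\begin{align}
\int\be\be^\trans F^{p-2}\dd\nu=I,\qquad F:=|\be|, \label{eq:lewis}
\end{align}
where $|\cdot|$ is the Euclidean norm. For $p=2$ this is any orthonormal basis. We choose the basis as a measurable function of the pool.

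\begin{algorithm}
\caption{Thinning a pool $\nu$ for the space $\calB$}\label{alg:thin}
\begin{algorithmic}
\STATE Set $\tau:=\sqrt{N/M}$. Set $\kappa:=0$ if $p=2$, and $\kappa:=(1-\tau)/2$ if $p>2$
\STATE Take a basis $\be$ of the image of $\calB$ in $L^p(\nu)$ satisfying \eqref{eq:lewis}
\STATE Set $\bb:=F^{p/2-1}\be$ and $A:=(N/\tau)I$
\FOR{$i=1:M$}
\STATE Set $Z:=(A-I)^{-1}$ and $h:=\bb^\trans Z^2\bb/(\tr Z-\tr A^{-1})-\bb^\trans Z\bb$
\STATE Draw $X^i$ from the law proportional to $(h-\kappa|\bb|^2/N)_+\dd\nu$
\STATE Set $w^i:=(1-\tau-\kappa)/(Mh(X^i))$ and $\omega^i:=w^iF(X^i)^{p-2}$
\STATE Set $A:=A-I+\bb(X^i)\bb(X^i)^\trans/h(X^i)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a finite pool all integrals are finite sums, and a direct implementation of the loop takes $O(MN^2)$ arithmetic operations per point of the pool. For $p>2$ one must also compute Lewis weights (see \cite{CohenPeng15}); we treat this computation as exact. For a given $p$, the tree depends on neither the cash flow nor $\psi_t$, so one tree can serve many valuations.

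\section{Conclusion}\label{sec:concl}

The iterated limits of \cite{E21} can be replaced by a joint limit that includes the inner simulation. For the original sampling design this is possible, for all continuous mappings, exactly when noiseless regression is consistent. For the tree design no such condition is needed, and the rate \eqref{eq:minimax} holds without truncation or logarithmic factors. For Value-at-Risk, the norm in which the regression is stable governs the exponent of the rate.

The optimality in Proposition \ref{prop:lower} concerns the dependence on $N$ and $B$ when a value function is estimated. We do not claim optimality in $T$, in arithmetic cost, or for the single number $V_0$. The tree design has not been tested numerically here.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
We have $\int\bb\bb^\trans\dd\nu=I$, a matrix of size $N'\leq N$. We first show that $A$ remains positive definite with $\tr A^{-1}\leq\tau$. This holds initially. If it holds at the start of a step, the eigenvalues $\ell_j$ of $A$ exceed $1$. Thus $Z$ is positive definite, and
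\begin{align*}
D:=\tr Z-\tr A^{-1}=\sum_j\frac{1}{\ell_j(\ell_j-1)}>0.
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{align*}
D^2\leq\sum_j\frac1{\ell_j}\sum_j\frac{1}{\ell_j(\ell_j-1)^2}\leq\sum_j\frac{1}{\ell_j(\ell_j-1)^2}=\tr Z^2-D.
\end{align*}
Hence $\int h\dd\nu=\tr Z^2/D-\tr Z\geq1+D-\tr Z\geq1-\tau$. The normalizing constant of the law of $X^i$ is therefore at least $1-\tau-\kappa>0$, and $h(X^i)>\kappa|\bb(X^i)|^2/N$ almost surely. The updated matrix is positive definite. By the Sherman--Morrison formula, with $\bb$ and $h$ evaluated at $X^i$, the trace of its inverse is
\begin{align*}
\tr Z-\frac{\bb^\trans Z^2\bb}{h+\bb^\trans Z\bb}=\tr Z-D=\tr A^{-1}.
\end{align*}
This completes the induction.

The bound on the normalizing constant shows that, for Borel $f\geq0$, the conditional mean of $w^if(X^i)$ given the earlier steps is at most $M^{-1}\int f\dd\nu$. So $\E\mu\leq\nu$. Since the final $A$ is positive definite and $M-N/\tau=M(1-\tau)$, we have
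\begin{align}
\int\bb\bb^\trans\dd\mu\succeq(1-\tau)(1-\tau-\kappa)I. \label{eq:gram}
\end{align}
For $p>2$, the lower bound on $h(X^i)$ gives $\int F^p\dd\mu=\int|\bb|^2\dd\mu\leq(1-\tau-\kappa)N/\kappa=N$.

Every element of $\calB$ agrees $\nu$-almost everywhere with a linear combination of the $e_j$. As $\calB$ has finite dimension, almost surely all these identities also hold at the nodes. In particular $F(X^i)>0$, because $1\in\calB$. Write $\Pi z-f=c^\trans\be$ in this sense. From $|c^\trans\be|\leq|c|F$ and \eqref{eq:lewis},
\begin{align*}
\|\Pi z-f\|_{L^p(\nu)}^p\leq|c|^{p-2}\int(c^\trans\be)^2F^{p-2}\dd\nu=|c|^p.
\end{align*}
The values of $\Pi z-f$ at the nodes are an orthogonal projection of $(z^i-f(X^i))_i$ for the weights $\omega^i$. With \eqref{eq:gram} this gives
\begin{align*}
(1-\tau)(1-\tau-\kappa)|c|^2\leq\sum_i\omega^i\big(c^\trans\be(X^i)\big)^2\leq\sum_iw^iF(X^i)^{p-2}\big(z^i-f(X^i)\big)^2.
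\end{align*}
For $p=2$ this is \eqref{eq:stab}. For $p>2$, H\"older's inequality bounds the last sum by $N^{1-2/p}(\sum_iw^i|z^i-f(X^i)|^p)^{2/p}$, and \eqref{eq:stab} follows.
\end{proof}

The next lemma says that a regular mapping is Lipschitz up to a remainder that is small in $L^2$.

\begin{lemma}\label{lem:almost}
Let $\psi_t$ be regular at $f$ and write $m(x):=m_t^f(x)$. For each $\eps>0$ there are $K_\eps<\infty$ and $r_\eps\geq0$ with $\|r_\eps\|_{L^2(\pi_t)}\leq\eps$ such that, for $\pi_t$-almost every $x$ and all $m'\in\calP_2$,
\begin{align*}
|\psi_t(x,m')-\Psi_tf(x)|\leq r_\eps(x)+K_\eps W_2(m',m(x)).
\end{align*}
Moreover, if $\emp_n(x)$ is the empirical law of $n$ independent draws from $m(x)$, then $\beta_n^2:=\int\E[W_2(\emp_n(x),m(x))^2]\,\pi_t(\mathrm{d}x)\to0$.
\end{lemma}

\begin{proof}
Put $G(x):=2c_t(x)+2C_0\|q_{m(x)}\|_{L^2}$, which belongs to $L^2(\pi_t)$. By \eqref{eq:growth}, the left side is at most $G(x)+C_0W_2(m',m(x))$. Let $o_\delta(x)$ be the supremum of the left side over $W_2(m',m(x))\leq\delta$. This function is universally measurable, is at most $G+C_0$ for $\delta\leq1$, and tends to zero almost everywhere as $\delta\downarrow0$. Choose $\delta$ small and $R$ large, so that $r_\eps:=o_\delta+G\I\{G>R\}$ has norm at most $\eps$. The inequality then holds with $K_\eps:=C_0+R/\delta$, as is seen by considering $W_2\leq\delta$ and $W_2>\delta$ separately.

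For almost every $x$, the law $\emp_n(x)$ converges almost surely to $m(x)$, weakly and with its second moment, and hence in $W_2$. Also $W_2^2\leq2\|q_{\emp_n(x)}\|_{L^2}^2+2\|q_{m(x)}\|_{L^2}^2$. This bound is uniformly integrable in $n$ and has mean $4\|q_{m(x)}\|_{L^2}^2$. So the integrand of $\beta_n^2$ tends to zero, and dominated convergence applies.
\end{proof}

For a reference function $f$, let $\emp^i$ be the empirical law of the values $(g_{t+1}+f)(X_{t+1}^{ij})$, $j=1,\dots,n$, and put
\begin{align*}
d_p^i:=\Big(\frac1n\sum_{j=1}^n|\hv_{t+1}-f|^p(X_{t+1}^{ij})\Big)^{1/p}.
\end{align*}
The empirical law in \eqref{eq:lsm} is within $W_p$-distance $d_p^i$ of $\emp^i$. Lemma \ref{lem:almost} therefore gives
\begin{align}
|z_t^i-\Psi_tf(X_t^i)|\leq r_\eps(X_t^i)+K_\eps W_2\big(\emp^i,m_t^f(X_t^i)\big)+K_\eps d_2^i. \label{eq:label}
\end{align}

\begin{lemma}\label{lem:equi}
Assume \eqref{eq:onestep}. For each $\eps>0$ there is $\delta>0$ with the following property, for all $k$. If the pairs $(X_t^i,Y^i)_{i=1}^M$ are iid with $X_t^i\sim\pi_t$ and $\E[(Y^1)^2]\leq\delta^2$, then $\P(\|\Pi_tY\|_{L^2(\pi_t)}>\eps)\leq\eps$.
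\end{lemma}

\begin{proof}
We drop $t$ and write $\|\cdot\|$ for the norm of $L^2(\pi)$. We have $\Pi z=\sum_iz^iA_i$, where the functions $A_i\in\calB$ depend only on the nodes, and $A_i=A_j$ if $X^i=X^j$. Each map $f\mapsto\Pi f$ is linear and continuous from $L^2(\pi)$ to the space of $L^2(\pi)$-valued random variables with convergence in probability. By \eqref{eq:onestep} these maps are pointwise bounded. A pointwise bounded family of continuous linear maps from a Banach space to a topological vector space is equicontinuous \cite[Theorem 2.6]{Rudin91}. Given $\eps'>0$, there is thus $\delta>0$ such that
\begin{align}
\P(\|\Pi f\|>\eps')\leq\eps'\quad\text{for all }k\text{ and all }\|f\|\leq\delta. \label{eq:equi}
\end{align}

Put $y(x):=\E[Y^1\mid X^1=x]$ and $\varsigma(x)^2:=\Var(Y^1\mid X^1=x)$. Both $y$ and $\varsigma$ have norm at most $\delta$. Given the nodes, the mean of $\|\Pi Y-\Pi y\|^2$ is $G:=\sum_i\varsigma(X^i)^2\|A_i\|^2$.

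To bound $G$, partition $\R^d$ into cubes of side $2^{-l}$. Let $\widetilde\varsigma$ be $\varsigma$ multiplied on each cube by an independent random sign, so that $\|\widetilde\varsigma\|\leq\delta$. Condition on the nodes, and suppose that distinct nodes lie in distinct cubes. Then $\Pi\widetilde\varsigma$ is a Rademacher sum in a Hilbert space. Its norm has second moment $G'\geq G$, since coinciding nodes contribute equal terms with the same sign, and fourth moment at most $3G'^2$. If $G>2\eps'^2$, the Paley--Zygmund inequality gives $\|\Pi\widetilde\varsigma\|>\eps'$ with conditional probability at least $1/12$. Applying \eqref{eq:equi} for each choice of signs and letting $l\to\infty$, we obtain $\P(G>2\eps'^2)\leq12\eps'$.

Chebyshev's inequality now gives $\P(\|\Pi Y-\Pi y\|>\sqrt{\eps'})\leq14\eps'$. With \eqref{eq:equi} for $y$ we get $\P(\|\Pi Y\|>\eps'+\sqrt{\eps'})\leq15\eps'$. It remains to take $\eps'$ small.
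\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
The claim is trivial at time $T$. Assume it at time $t+1$, and put $Y^i:=z_t^i-\Psi_t\bv_{t+1}(X_t^i)$. The function $\hv_{t+1}$ is independent of the nodes at time $t$ and of their successors. Conditionally on it, the pairs $(X_t^i,Y^i)$ are therefore iid with $X_t^i\sim\pi_t$. By \eqref{eq:label} with $f=\bv_{t+1}$, for every $\eps>0$,
\begin{align*}
\E[(Y^1)^2\mid\hv_{t+1}]^{1/2}\leq\eps+K_\eps\big(\beta_n+\|\hv_{t+1}-\bv_{t+1}\|_{L^2(\pi_{t+1})}\big).
\end{align*}
For $n=\infty$ the same bound holds with $\beta_n=0$. Hence the left side tends to zero in probability. For $n=\infty$ it equals $\|\Psi_t\hv_{t+1}-\Psi_t\bv_{t+1}\|_{L^2(\pi_t)}$, so continuity of $\Psi_t$ at $\bv_{t+1}$ is enough for this conclusion. Lemma \ref{lem:equi}, applied conditionally, gives $\|\Pi_tY\|_{L^2(\pi_t)}\inprob0$. Since $\hv_t=\Pi_t\Psi_t\bv_{t+1}+\Pi_tY$, the claim at time $t$ follows from \eqref{eq:onestep}.

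This also proves sufficiency in the last assertion. For necessity, fix $t$ and $f$. Take the zero cash flow, $\psi_t(x,m)=f(x)+\int y\,m(\mathrm{d}y)$, and the mean at all other dates. Then $v_t=f$ and $\hv_t=\Pi_tf$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Put $\Phi_{2j-1}(x):=x^{j-1}$ and $\Phi_{2j}(x):=e^x+\ell_j^2e^{-\ell_jx}$, where $0<\ell_1<\ell_2<\cdots$ are chosen recursively. The span contains the polynomials and is dense.

Fix $\ell_1,\dots,\ell_{j-1}$ and $N\in\{2j,2j+1\}$. If $\Phi_{2j}$ is replaced by $e^x$, the first $N$ functions are linearly independent and analytic, so their design matrix has rank $N$ almost surely. As $\ell_j\to\infty$, the actual design matrix converges to this matrix almost surely. The responses are $e^{X_1^i}$, so the vector of fitted coefficients converges to the $2j$th unit vector. Now $\int_0^1\Phi_{2j}\to\infty$, while the integrals of the other $N-1$ functions are fixed. Hence $\widehat V_0=\int_0^1\hv_1\to\infty$ almost surely. Choose $\ell_j$ so large that $\P(\widehat V_0>j)>1-1/j$ for both values of $N$.
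\end{proof}

All upper bounds for the tree design come from the next lemma. From now on the reference function is $f=v_{t+1}$. Put
\begin{align*}
E_t:=\Big(\E\int|\hv_t-v_t|^p\dd\nu_t\Big)^{1/p},\qquad E_T:=0.
\end{align*}
Since $\lambda_t\leq\nu_t$, we have $\calE_{t,p}\leq E_t$.

\begin{lemma}\label{lem:step}
In the tree design, the nodes at time $t$ almost surely avoid any given $\pi_t$-null set. Suppose that $v_t\in L^p(\pi_t)$ and that, almost surely,
\begin{align*}
|z_t^i-v_t(X_t^i)|\leq\xi(X_t^i,\emp^i)+K'd_p^i\quad\text{for all }i,
\end{align*}
where $K'$ and the function $\xi\geq0$ are nonrandom. If $\int\E[\xi(x,\emp_{t,n}(x))^p]\,\pi_t(\mathrm{d}x)\leq b^p$, then
\begin{align}
E_t\leq T^{1/p}\big((1+\Lambda_p)a_{t,p}+\Lambda_pb\big)+\Lambda_pK'E_{t+1}. \label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
Let $\mu_t:=\sum_iw_t^i\delta_{X_t^i}$. Lemma \ref{lem:thin}, applied conditionally on the pool, gives $\E\mu_t\leq\E\nu_t$. By \eqref{eq:pool}, $\E\nu_{t+1}\leq\pi_{t+1}+(\E\mu_t)Q_t$. Induction yields
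\begin{align}
\E\mu_t\leq\E\nu_t\leq(t+1)\pi_t\leq T\pi_t,\quad t<T. \label{eq:dom}
\end{align}
As the masses are positive, this proves the first statement.

Let $f^*\in\calB_t$ attain $a_{t,p}$. Inequality \eqref{eq:stab}, which is trivially true at $t=0$ as well, gives almost surely
\begin{align*}
\|\hv_t-v_t\|_{L^p(\nu_t)}&\leq\|f^*-v_t\|_{L^p(\nu_t)}+\Lambda_p\|f^*-v_t\|_{L^p(\mu_t)}\\
&\quad+\Lambda_p\Big(\sum_iw_t^i\xi(X_t^i,\emp^i)^p\Big)^{1/p}+\Lambda_pK'\Big(\sum_iw_t^i(d_p^i)^p\Big)^{1/p}.
\end{align*}
The last sum vanishes if $t=T-1$. Otherwise it is at most $\int|\hv_{t+1}-v_{t+1}|^p\dd\nu_{t+1}$ by \eqref{eq:pool}. This holds for each realization, so the dependence of $\hv_{t+1}$ on the successors does not matter.

Now take norms in $L^p(\P)$. By \eqref{eq:dom}, the first two terms contribute at most $T^{1/p}(1+\Lambda_p)a_{t,p}$. Given the nodes and masses at time $t$, the measure $\emp^i$ has the law of $\emp_{t,n}(X_t^i)$, because it is formed from the nonrandom function $v_{t+1}$. By \eqref{eq:dom} again, the third term contributes at most $T^{1/p}\Lambda_pb$.
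\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
By \eqref{eq:label}, Lemma \ref{lem:step} applies with $K'=K_\eps$ and $b=\eps+K_\eps\beta_n$. Eventually $\Lambda_2$ is bounded by a constant $\Lambda$. If $E_{t+1}\to0$, then \eqref{eq:step} gives $\limsup E_t\leq\sqrt T\Lambda\eps$ for every $\eps>0$. The theorem follows by backward induction from $E_T=0$.
\end{proof}

For the cost-of-capital mappings we use the stop-loss distance
\begin{align*}
\Delta(m,m'):=\sup_c\Big|\int(c-y)_+\,(m-m')(\mathrm{d}y)\Big|\leq W_1(m,m').
\end{align*}
The function $\Gamma_m$ is nondecreasing and $1$-Lipschitz, so
\begin{align}
|\psi(m)-\psi(m')|\leq|\rho(m)-\rho(m')|+\Delta(m,m'). \label{eq:split}
\end{align}

\begin{lemma}\label{lem:stoploss}
Let $p\geq2$, and let $\emp$ be the empirical law of iid $Y_1,\dots,Y_n\sim m$. Then
\begin{align*}
\E[\Delta(\emp,m)^p]^{1/p}\leq4\sqrt{(p-1)/n}\;\E[|Y_1-\E Y_1|^p]^{1/p}.
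\end{align*}
\end{lemma}

\begin{proof}
We may assume $\E Y_1=0$. The identity $(c-y)_+-c_+=-\int_0^1y\I\{uy<c\}\dd u$ gives
\begin{align*}
\Delta(\emp,m)\leq\sup_c\Big|\int y\I\{y<c\}\,(\emp-m)(\mathrm{d}y)\Big|.
\end{align*}
By symmetrization, the $L^p$ norm of the right side is at most $2/n$ times that of $\sup_c|\sum_j\zeta_jY_j\I\{Y_j<c\}|$, where the $\zeta_j$ are independent random signs. Given the $Y_j$, this supremum is bounded by a maximum of partial sums, taken in increasing order of the $Y_j$. The inequalities of Doob and Khintchine bound its conditional $L^p$ norm by $2\sqrt{p-1}(\sum_jY_j^2)^{1/2}$. Finally, the $L^p$ norm of $(\sum_jY_j^2)^{1/2}$ is at most $\sqrt n\,\E[|Y_1|^p]^{1/p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Lemma \ref{lem:step} applies with $\xi(x,m)=|\psi_t(x,m)-v_t(x)|$, $b=b_t$ and $K'=K$. Iterating \eqref{eq:step} gives \eqref{eq:rate}.

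For a spectral requirement, \eqref{eq:split} and the Cauchy--Schwarz inequality give the constant $1+\|J\|_{L^2}$. Since $\int_0^uq_m=\sup_c\{uc-\int(c-y)_+\,m(\mathrm{d}y)\}$, we have $|\int_0^u(q_m-q_{m'})|\leq\Delta(m,m')$ for all $u\in[0,1]$. Integration by parts against the monotone function $J$ yields $|\rho(m)-\rho(m')|\leq2\|J\|_\infty\Delta(m,m')$. The bound on $b_s$ follows from \eqref{eq:split} and Lemma \ref{lem:stoploss}.

For expected shortfall we have $q_m\leq\rho(m)$ on $(0,\alpha]$, and so
\begin{align*}
\int_0^1(\rho(m)-q_m)_+=\max_{\alpha\leq u\leq1}\int_0^u(\rho(m)-q_m).
\end{align*}
Therefore
\begin{align*}
\psi(m)=\min_{\alpha\leq u\leq1}\int_0^1J_uq_m,\qquad J_u:=(1-\gamma u)J+\gamma\I_{(0,u)},
\end{align*}
and $\sup_u\|J_u\|_{L^2}$ is a Lipschitz constant for $\psi$. On $(0,\alpha)$ we have $J_u=\gamma$. Under the uniform law on $(\alpha,1)$, the function $J_u$ has mean $(1-\gamma\alpha)/(1-\alpha)$ and variance at most $\gamma^2/4$. Hence
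\begin{align*}
\|J_u\|_{L^2}^2\leq\gamma^2\alpha+\frac{(1-\gamma\alpha)^2}{1-\alpha}+\frac{\gamma^2(1-\alpha)}{4},
\end{align*}
which equals the right side of \eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
By cash additivity, $v_1(x)$ is $\vartheta_x$ plus a known constant. Give $\vartheta$ the standard normal prior, independently of $\lambda_1$. If the estimator draws $n_x$ transitions from state $x$, the posterior variance of $\vartheta_x$ is $1/(1+n_x)$, also under adaptive sampling. With $l_x:=\lambda_1(\{x\})$, the Bayes risk is thus at least
\begin{align*}
\E\sum_x\frac{l_x}{1+n_x}\geq\frac{\E[(\sum_x\sqrt{l_x})^2]}{N+B}\geq\frac{1}{(N+B)\,\E\sum_xl_x^2}.
\end{align*}
The first step is the Cauchy--Schwarz inequality. The second uses H\"older's inequality in the form $1\leq(\sum_x\sqrt{l_x})^2\sum_xl_x^2$, followed by Jensen's inequality. For both choices of $\lambda_1$ we have $\E\sum_xl_x^2\leq2/N$.
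\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Convergence in $W_2$ implies convergence of the quantiles at each continuity point of the limiting quantile function. With \eqref{eq:split}, this proves the first statement.

The number $\psi_\alpha(m)=\Gamma_m(q_m(\alpha))$ is nondecreasing in $\alpha$, and also in $m$ for the stochastic order. By backward induction, $v_t^\alpha\leq v_t^{\alpha'}$ almost everywhere if $\alpha<\alpha'$. Let $q_{t,x}^\alpha$ be the quantile function of $m_t^f(x)$ for $f=v_{t+1}^\alpha$. Then $q_{t,x}^\alpha\leq q_{t,x}^{\alpha'}$ for almost every $x$, so
\begin{align*}
R_t(\alpha):=\int q_{t,x}^\alpha(\alpha)\,\pi_t(\mathrm{d}x)
\end{align*}
is finite and nondecreasing in $\alpha$. For $\alpha'>\alpha$ we also have $q_{t,x}^\alpha(\alpha+)\leq q_{t,x}^{\alpha'}(\alpha')$, and hence
\begin{align*}
0\leq\int\big(q_{t,x}^\alpha(\alpha+)-q_{t,x}^\alpha(\alpha)\big)\,\pi_t(\mathrm{d}x)\leq R_t(\alpha')-R_t(\alpha).
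\end{align*}
If $R_t$ is continuous at $\alpha$, the integrand vanishes almost everywhere. Quantile functions are left continuous, so $q_{t,x}^\alpha$ is then continuous at $\alpha$. The monotone functions $R_0,\dots,R_{T-1}$ have at most countably many discontinuities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Below, $C$ may change from line to line and has the stated dependence. Since $|q_m(\alpha)|$ and $|\psi_\alpha(m)|$ are at most $C\|q_m\|_{L^p}$, backward induction gives $\|v_t\|_{L^p(\pi_t)}\leq C$.

Fix $0<\delta\leq r/2$. Averaging $q_{m'}$ over $(\alpha-\delta,\alpha)$ and over $(\alpha,\alpha+\delta)$, and using H\"older's inequality, we get for any two laws
\begin{align}
q_m(\alpha-\delta)-\delta^{-1/p}W_p(m,m')\leq q_{m'}(\alpha)\leq q_m(\alpha+\delta)+\delta^{-1/p}W_p(m,m'). \label{eq:shift}
\end{align}
This is an $L^p$ form of Corollary 1 in \cite{E21}. Apply it with $m=\emp^i$ and with $m'$ the empirical law in \eqref{eq:lsm}. By \eqref{eq:split}, the hypothesis of Lemma \ref{lem:step} holds with $K'=1+\delta^{-1/p}$ and
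\begin{align*}
\xi(x,m):=\max_\pm|q_m(\alpha\pm\delta)-q_{m_t(x)}(\alpha)|+\Delta(m,m_t(x)).
\end{align*}

To bound $b$, fix $x$ and write $q:=q_{m_t(x)}$ and $u:=\alpha\pm\delta$. The $u$-quantile of $\emp_{t,n}(x)$ has the law of $q(U)$, where $U$ is the order statistic of rank $l=\lceil nu\rceil$ of $n$ uniform variables. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E[|U-u|^p]\leq Cn^{-p/2}$. The density of $U$ at $y$ is $n\P(\mathrm{Bin}(n-1,y)=l-1)$. If $|y-\alpha|>r$, then $|(n-1)y-(l-1)|\geq(n-1)r/2-1$, so this density is at most $Cn^{-p/2}$ by Hoeffding's inequality. Using \eqref{eq:Q} on the event $|U-\alpha|\leq r$, we obtain
\begin{align*}
\E[|q(U)-q(\alpha)|^p]\leq CH_t(x)^p(\delta+n^{-1/2})^p+Cn^{-p/2}\|q\|_{L^p}^p.
\end{align*}
After integrating over $x$ and applying Lemma \ref{lem:stoploss}, we may take $b=C(\delta+n^{-1/2})$.

Thus \eqref{eq:step} gives $E_t\leq C\Lambda_p(\bar a+\delta+\delta^{-1/p}E_{t+1})$ for every $\delta\in(0,r/2]$. Choose the nonrandom value $\delta=\min(r/2,E_{t+1}^\theta)$, or let $\delta\downarrow0$ if $E_{t+1}=0$. Then
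\begin{align}
E_t\leq C\Lambda_p\big(\bar a+E_{t+1}+E_{t+1}^\theta\big). \label{eq:holder}
\end{align}
We may assume $C\geq1$. Since $E_T=0$ and $\bar a\leq1$, backward induction gives $E_t\leq(3C\Lambda_p)^{T-t}\bar a^{\,\theta^{T-1-t}}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:var}]
Choose $p$ large and $\iota>0$ small, so that $2(1+\iota)\leq\beta(\theta^{T-1}-\iota T)$. Take $N=\lceil n^\iota\rceil$, $M=2N$ and $\lambda_t=0$ for $t\geq1$. Then $\bar a=O(n^{-1/2})$ and $\Lambda_p=O(n^{\iota/2})$. By Theorem \ref{thm:var}, the error is $O(n^{-(\theta^{T-1}-\iota T)/2})$, and the number of transitions is $O(n^{1+\iota})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cascade}]
Put $D_t:=\|\bv_t-v_t\|_{L^2(\pi_t)}$. As $P_t$ is a contraction, \eqref{eq:split}, \eqref{eq:shift} and \eqref{eq:Q} give
\begin{align*}
D_t\leq a+\|\Psi_t\bv_{t+1}-\Psi_tv_{t+1}\|_{L^2(\pi_t)}\leq a+C\delta+(1+\delta^{-1/2})D_{t+1}
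\end{align*}
for $0<\delta\leq r/2$. The upper bound follows as from \eqref{eq:holder}, with $\theta=2/3$.

For the converse, let $U_1,\dots,U_T$ be uniform on $(0,1)$ and let $\zeta_1,\dots,\zeta_T$ be symmetric random signs, all independent. Put $\zeta_0:=1$ and $S_t:=(U_t,\zeta_t,\zeta_{t-1})$ for $t\geq1$. The cash flow is
\begin{align*}
L_t:=U_t\quad(t<T),\qquad L_T:=U_T+a\zeta_{T-1}.
\end{align*}
We write $\psi_\alpha(Y)$ for $\psi_\alpha$ of the law of $Y$, and put $c_*:=\psi_\alpha(U_1)$. Monotonicity and cash additivity imply $|\psi_\alpha(Y)-\psi_\alpha(Y')|\leq\|Y-Y'\|_\infty$. We have $V_{T-1}=c_*+a\zeta_{T-1}$, all earlier values are constants, and $|V_0-Tc_*|\leq a$. Hence $a_{t,p}\leq a$ for all $t$ and $p$. For $a<r$, each $m_t(x)$ is a translate of the law of $U_1$ or of $U_1+a\zeta_1$, whose quantile functions have slope one on $[\alpha-r,\alpha+r]$. So \eqref{eq:Q} holds with $H_t=1$.

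We construct the spaces backwards. Suppose that $t\geq1$ and
\begin{align}
\Psi_t\bv_{t+1}(S_t)=x_t+y_t\zeta_t \label{eq:form}
\end{align}
with constants $x_t$ and a small $y_t>0$. This holds for $t=T-1$, with $x_t=c_*$ and $y_t=a$. Define $\delta_t$ by $2\delta_t=(y_t/2)^{2/3}$, and put
\begin{align*}
I_t:=\I\{|U_t-\alpha|\leq\delta_t\},\qquad f_t(S_t):=\zeta_t+\zeta_{t-1}(2\delta_t)^{-1/2}I_t,\qquad\calB_t:=\mathrm{span}\{1,f_t\}.
\end{align*}
The variable $f_t(S_t)$ has mean in $[0,1]$, variance in $[1,2]$ and covariance $1$ with $\zeta_t$. The projection of \eqref{eq:form} is therefore $x_t+y'(f_t-\E f_t(S_t))$ with $y_t/2\leq y'\leq y_t$. It follows that
\begin{align*}
|\bv_t(S_t)-x_t-h_t\zeta_{t-1}I_t|\leq2y_t,\qquad h_t:=y'(2\delta_t)^{-1/2}\in[2\delta_t,4\delta_t].
\end{align*}

Put $\psi^\pm:=\psi_\alpha(U_t\pm h_tI_t)$. Then $|\psi^\pm-c_*|\leq4\delta_t$ and $\psi^-\leq c_*$. Take $a$ so small that $\delta_t\leq r$. Since $h_t\geq2\delta_t$, we have $\P(U_t+h_tI_t<\alpha+\delta_t)=\alpha-\delta_t$. The $\alpha$-quantile of $U_t+h_tI_t$ is thus at least $\alpha+\delta_t$. For the uniform law, the function $\Gamma$ of \eqref{eq:coc} has derivative $1-\gamma u\geq1-u$ on $(0,1)$. As $U_t+h_tI_t\geq U_t$, we get
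\begin{align*}
\psi^+\geq\Gamma(\alpha+\delta_t)\geq c_*+(1-\alpha)\delta_t/2.
\end{align*}

The variable $\Psi_{t-1}\bv_t(S_{t-1})$ depends only on $\zeta_{t-1}$. On the event $\zeta_{t-1}=\pm1$, it lies within $2y_t$ of $x_t+\psi^\pm$. Moreover $y_t=2(2\delta_t)^{3/2}=o(\delta_t)$ as $a\to0$. For $t\geq2$, the form \eqref{eq:form} therefore holds at time $t-1$, with
\begin{align*}
y_{t-1}\asymp\delta_t\asymp y_t^{2/3},\qquad x_{t-1}=x_t+c_*+O(y_{t-1}),
\end{align*}
where the implied constants do not depend on $a$. By induction, $y_1\asymp a^{(2/3)^{T-2}}$ and $x_1=(T-1)c_*+O(y_1)$. In the last step $\zeta_0=1$, so
\begin{align*}
\bv_0(x_0)-V_0\geq x_1+\psi^+-2y_1-Tc_*-a\geq(1-\alpha)\delta_1/2-O(y_1).
\end{align*}
Since $y_1=o(\delta_1)$ and $\delta_1\asymp a^{(2/3)^{T-1}}$, the lower bound follows.
\end{proof}

\end{document}
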